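# Incentive Design with Staged Bidding: Combining Valuation Asymmetry and Bid Disclosure in Tullock Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator who enters a Tullock contest through subordinate bidders can steer them by choosing their valuations, subject to budget balance at equilibrium. We ask what it gains if it may also fix the order in which they bid and announce their running total. We consider pure-strategy equilibria with known costs, against opponents who neither observe bids nor are observed. Performance is measured by the overhead, the fraction by which the prize must exceed its first-best level to sustain a winning probability $p$. We first solve the problem for two subordinates. For $k$ subordinates, the worst case over costs of the optimal overhead is exactly $p/(2^{k-1}-p)$, compared with $p/(1-p)$ under simultaneous bidding. We then determine the optimal overhead for every cost profile up to a factor $O(k)$. For identical costs it is $p\,4^{-k}$ up to that factor, whereas identical valuations always incur at least $p\,2^{-k}/(e\sqrt k)$.

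## I. Introduction

Organizations often compete through agents whose effort they cannot dictate. The Tullock contest [1], in which each player wins with probability proportional to its bid, is a standard model of such competition. Díaz-García, Paarporn and Marden [2] recently added a coordinator who assigns valuations to some of the players and must balance its budget at equilibrium. They show that the optimal valuations are proportional to the square roots of the per-unit costs. The gain in their model comes entirely from differences in cost: identical subordinates should receive identical valuations.

The subordinates in [2] bid simultaneously. A coordinator who controls their information could also have them bid in stages, telling each stage how much has been bid so far. This leads to our question: how much can the coordinator achieve by designing the schedule and the valuations together?

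Each instrument has been studied separately. Two-stage contests are treated in [3], [4], and it is well known that a strong leader may keep a weak follower out. For identical players, Kahana and Klunover [5] solve the fully sequential contest. Hinnosaar [6], the closest work to ours, solves every fixed schedule and shows that full sequencing maximizes effort, with the undissipated rent decaying like $2^{-k}$. Identity-dependent prizes and biases in simultaneous contests are studied in [7], [8], and unequal treatment of identical agents is known to help in other models [9], [10]. Our constructions also borrow an idea from sequential entry deterrence [11], where a firm raises total output to the level that keeps later firms out. The new difficulty is to rule out all competing designs. With unequal valuations, continuation play need not be smooth or unique, so the first-order characterization of [5], [6] is unavailable.

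We address this with an integral inequality that holds for every schedule and every pure-strategy equilibrium. It yields the exact worst-case performance of the joint design, and its performance for each cost profile up to a factor $O(k)$. Two findings stand out. Arbitrarily inefficient subordinates are useful, since each one at least halves the worst-case overhead without ever bidding. Moreover, treating identical subordinates unequally improves the rate $2^{-k}$ to $4^{-k}$, and no fixed schedule and valuations achieve a better exponential rate.

## II. Multi-stage Tullock Contest

The players $\mathcal N=\{1,\dots,n\}$ have valuations $v_i>0$ and per-unit costs $c_i>0$, all commonly known. Write $w_i=c_i/v_i$. Given bids $x_i\ge0$ with total $\alpha$, player $i$ receives

$$U_i(x)=v_i\frac{x_i}{\alpha}-c_ix_i=v_ix_i\Big(\frac1\alpha-w_i\Big),\tag{1}$$

and a zero bid always yields zero. We call $U_i/v_i$ the *payoff* of player $i$. Multiplying all bids by a constant and dividing all costs by it changes no utility, so we are free to choose the unit of bids.

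The players in $\mathcal K=\{1,\dots,k\}$, with $2\le k<n$, are *subordinates*, and the rest are *opponents*. A *schedule* is an ordered partition $(\mathcal K_1,\dots,\mathcal K_T)$ of $\mathcal K$, fixed in advance and commonly known. The members of $\mathcal K_t$ bid simultaneously, after being told only the sum of the bids in earlier stages. The opponents observe no bids and are not observed. Their total bid is denoted by $Y$.

The *standing total* at a stage is $Y$ plus the announced sum. It is *admissible* if it is positive or lies on the path of play. An *equilibrium* is a profile of pure strategies in which each opponent's bid is optimal, and each subordinate's bid is optimal at every admissible standing total. We exempt zero totals off the path because a lone bidder has no best response. For $T=1$ this is the game of [2].

### A. Equilibrium Properties of the Multi-stage Contest

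In every equilibrium $\alpha>0$, and the first-order condition of an opponent $j$ gives $x_j=\alpha[1-w_j\alpha]^+$, where $[a]^+=\max\{a,0\}$. Hence the probability $p=1-Y/\alpha$ that some subordinate wins satisfies

$$1-p=Q(\alpha):=\sum_{j\notin\mathcal K}[1-w_j\alpha]^+.\tag{2}$$

For $p\in(0,1]$, let $\alpha(p)>0$ be the smallest solution of (2). It is the only solution when $p<1$.

Our first lemma concerns a chain of subordinates with equal $w_i$. It follows from the inverse best-response recursion of [5], [6], and we include a proof for completeness.

**Lemma 1.** *Suppose each of the last $j\ge1$ stages consists of one subordinate with $w_i=1$. Their optimal bids exist and are unique at every positive standing total. The final total $\alpha$ is continuous in the standing total $S>0$ that the first of them faces. If $S\ge1$, none of them bids. If $S<1$, then*

$$0<\frac1\alpha-1<2^{-j}\,\frac{1-S}{S}.$$

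The chain thus makes up most of any shortfall below $1$. A very small profit margin then persuades the preceding player to leave no shortfall at all.

**Remark 1.** *Let a subordinate bid alone just before this chain, with $w_i=1-m$, where $m=2^{-j}q$ and $q\in(0,1]$. Suppose it faces a standing total $S_0<1$. It strictly prefers raising the total to $1$ over stopping at any $S\in[S_0,1)$ with $(1-q)S\le S_0$. If $1-q\le S_0\le1-m$, raising the total to exactly $1$ is its unique best response.*

We next limit what any other arrangement can do. Fix an equilibrium. Let $A_t(S)$ be the final total reached from the standing total $S$ at stage $t$, with $A_{T+1}(S)=S$. For $y>0$, define

$$G_t(y)=\sup\big\{[1-S]^+ : S\text{ admissible at stage }t,\ 1/A_t(S)\le1+y\big\},$$

with $\sup\emptyset=0$. This is the largest shortfall from which the remaining stages bring the total to at least $1/(1+y)$.

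**Lemma 2.** *Let $j\ge1$ and $1\le t\le T+1$. Suppose stages $t,\dots,T$ contain at most $j$ subordinates, all with $w_i\ge1$. Then:*

*(a) $G_t(y)\le e\sqrt j\,2^jy$ for all $y>0$.*

*(b) For each $\kappa>1$ there is $\rho\in(0,1)$, depending only on $\kappa$ and $j$, such that every interval $[\rho b,b]$ with $b>0$ contains a point $y$ with $G_t(y)<\kappa2^jy$.*

Finally, a subordinate whose margin exceeds that of all its successors cannot be kept from bidding.

**Lemma 3.** *Fix an equilibrium and choose units with $\alpha=1$. Let $m_i=[1-w_i]^+$, let $M_t$ be the largest $m_i$ in stages $t,\dots,T$, and set $M_{T+1}=0$. If $i\in\mathcal K_t$ and $m_i=M_t>M_{t+1}$, then $x_i\ge M_t-M_{t+1}$.*

## III. Multi-stage Tullock Contest with a Central Coordinator

The coordinator values the prize at $v_{\mathcal K}$ and has utility $v_{\mathcal K}\,p$. A *design* consists of a schedule and valuations $\{v_i\}_{i\in\mathcal K}$. As in the optimization problems of [2], a design is *valid* if its equilibrium bids satisfy

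$$\sum_{i\in\mathcal K}v_ix_i=v_{\mathcal K}\sum_{i\in\mathcal K}x_i.\tag{3}$$

The coordinator is committed to these valuations, although (3) may fail after a deviation. We label the subordinates so that $c_1\le\dots\le c_k$ and set $d=c_2/c_1-1$.

It is convenient to invert the coordinator's problem. For $p\in(0,1]$, let $V^*(p)$ be the infimum of the values $v_{\mathcal K}$ for which some valid design has an equilibrium with winning probability $p$. A subordinate who bids must have $v_i\ge c_i\alpha$, so $V^*(p)\ge c_1\alpha(p)$. This *first-best* prize would suffice if the coordinator could buy bids at cost from subordinate 1. We define the *overhead* of a design, and the optimal overhead, by

$$\varepsilon=\frac{v_{\mathcal K}}{c_1\alpha(p)}-1,\qquad \varepsilon^*(p)=\frac{V^*(p)}{c_1\alpha(p)}-1.$$

In units with $\alpha=1$, the subordinates' bids sum to $p$, and (3) gives

$$1+\varepsilon\ \ge\ \frac1p\sum_{i\in\mathcal K}\frac{c_i}{c_1}\,\frac{x_i}{w_i},\tag{4}$$

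with equality when $\alpha=\alpha(p)$.

With a single stage, a bid $x_i\in(0,1)$ is induced exactly by $w_i=1-x_i$. The best simultaneous design therefore minimizes $\sum_i c_ix_i/(1-x_i)$ subject to $\sum_ix_i=p$, which gives the square-root valuations of [2]. Its overhead is $p/(k-p)$ for equal costs. As $d\to\infty$, the bids of subordinates $2,\dots,k$ vanish and the overhead tends to its supremum $p/(1-p)$, which is infinite at $p=1$.

### A. Incentive Design for Two Subordinates

We begin with the smallest team.

**Theorem 1.** *Let $k=2$, $p\in(0,1]$ and $u=1-p$. Then*

$$V^*(p)=\frac{\alpha(p)}p\,\min\Big\{c_L\frac{2S(S-u)}{S+u}+c_F\frac{1-S}{S}\Big\},\tag{5}$$

*where the minimum is over both labelings $\{L,F\}=\{1,2\}$ and all positive $S\in[u,1]$. It is attained by letting $L$ bid first, with $v_L=2c_L\alpha(p)S/(S+u)$ and $v_F=c_F\alpha(p)/S$. This value is strictly below that of the best simultaneous design. In particular,*

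$$\frac{V^*(1)}{\alpha(1)}=\begin{cases}2\sqrt{2c_1c_2}-c_2,& c_2\le2c_1,\\ 2c_1,& c_2\ge2c_1.\end{cases}\tag{6}$$

Equation (6) gives the prize needed to keep all opponents out. The corresponding threshold under simultaneous bidding is $2\sqrt{c_1c_2}$ [2, Theorem 1], which grows without bound in $c_2$. With a single announcement it never exceeds $2c_1$. For $c_1=c_2$ and $p=1$, the optimal valuations are in the ratio $\sqrt2:1$, so even two identical subordinates should be treated differently.

### B. Incentive Design for Arbitrarily Many Subordinates

When $c_2\ge2c_1$, the follower in (6) never bids and serves only as a threat. The next result extends this design to any team and shows that its guarantee is the best possible.

**Theorem 2.** *Let $k\ge2$ and $p\in(0,1]$. Let the subordinates bid one at a time in the order $1,\dots,k$, with*

$$v_1=\frac{c_1\alpha(p)}{1-2^{1-k}p},\qquad v_i=c_i\alpha(p)\quad(2\le i\le k).$$

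*This design has a unique equilibrium outcome. Subordinate 1 is the only subordinate who bids, the winning probability is $p$, and the overhead is $p/(2^{k-1}-p)$. Conversely, for fixed $k$ and $p$,*

$$\sup_{c_1,\dots,c_k}\varepsilon^*(p)=\lim_{d\to\infty}\varepsilon^*(p)=\frac{p}{2^{k-1}-p}.$$

Here (3) reads $v_1=v_{\mathcal K}$, so the one subordinate who bids is told the true value of the prize. The other valuations are proportional to the costs themselves, and are never paid. Theorem 2 also gives a sharp guarantee on the coordinator's utility.

**Remark 2.** *Against a single opponent, the first-best winning probability is $\min\{1,v_{\mathcal K}w_n/c_1\}$. The largest fraction of it that the coordinator can secure in every instance is $1/2$ under simultaneous bidding, for every $k$. With a designed schedule, it is $2^{k-1}/(2^{k-1}+1)$.*

When the two lowest costs are close, the coordinator can do much better than this worst case.

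**Theorem 3.** *Let $k\ge2$, $p\in(0,1]$ and $\Delta=\max\{2^{-k}p,\ \min\{d,p\}\}$. For all costs and all opponents,*

$$\frac{\Delta}{18k\,2^k}\ \le\ \varepsilon^*(p)\ \le\ \frac{32\,\Delta}{2^k}.$$

*The upper bound is met by a design with a unique equilibrium outcome. In particular, if $c_1=c_2$, then*

$$\frac{p}{18k\,4^k}\le\varepsilon^*(p)\le\frac{32\,p}{4^k}.$$

*In contrast, if the subordinates have identical costs and receive identical valuations, then $\varepsilon\ge p/(e\sqrt k\,2^k)$ under every schedule.*

The improved design gives the margin $m=2^{2-k}p$ to the *second* bidder. By Remark 1, that subordinate makes up the whole of any shortfall left by the first. The first bidder then cannot lower the total by holding back, so it supplies $p-m$ at an arbitrarily small margin. The margin $m$ is paid only on the remaining bid of size $m$, which explains the squared rate.

The table summarizes the optimal overheads.

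| | Equal costs | Worst case over costs |
|---|---|---|
| Valuations only, as in [2] | $p/(k-p)$ | $p/(1-p)$ |
| Valuations and schedule | $p\,4^{-k}$, up to a factor $O(k)$ | $p/(2^{k-1}-p)$ |

## IV. Conclusion

Scheduling changes how a coordinator should assign valuations. Inefficient subordinates become useful as threats, and unequal valuations pay off even when costs are equal. We determined the optimal overhead exactly for two subordinates and in the worst case over costs, and within a factor $O(k)$ for every instance. Closing that factor remains open. Our lower bounds do not cover mixed strategies or announcements other than the running total.

## Appendix

### A. Proof of Lemma 1

At a standing total $S\ge1$, every positive bid has negative payoff, so nobody bids.

Define $f_0(y)=1/(1+y)$ and $f_{j+1}=(yf_j)'$. We claim that for $j\ge1$,

$$f_j(y)=(1+y)^{-j-1}\prod_{l=1}^{j-1}(1-y/r_{j,l})\tag{7}$$

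with distinct positive $r_{j,l}$. This holds for $j=1$. If it holds for $j$, then $(1+y)^{j+2}f_{j+1}$ is a polynomial of degree at most $j$ with value $1$ at zero. The function $yf_j$ vanishes at $0$, at the $j-1$ roots, and at infinity. Rolle's theorem gives a root of $f_{j+1}$ in each of the $j$ intervals between these points, which proves the claim.

Let $r_j$ be the least root of $f_j$, with $r_0=r_1=\infty$. Then $f_j$ decreases strictly from $1$ to $0$ on $[0,r_j)$. By the interlacing just shown, $f_{j+1}\le0$ on $[r_{j+1},r_j)$.

We show by induction that a chain of length $j$ starting at $S\in(0,1]$ ends at the total $1/(1+y)$, where $y\in[0,r_j)$ solves $f_j(y)=S$. This is immediate for $j=0$ and for $S=1$. A player who faces $S<1$ and precedes $j$ others never raises the total above $1$. It therefore maximizes $y(f_j(y)-S)$ over those $y\in[0,r_j)$ with $f_j(y)\ge S$. The derivative $f_{j+1}(y)-S$ changes sign exactly once on $[0,r_j)$, from positive to negative. The value at that point is positive, so the point is feasible and is the unique maximizer. This completes the induction and gives continuity.

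Finally, $f_{j+1}'(0)=2f_j'(0)$, so $f_j'(0)=-2^j$. By (7), the power series of $1/f_j$ on $[0,r_j)$ has nonnegative coefficients and a positive quadratic term. Hence $1/S>1+2^jy$ when $y>0$. ∎

### B. Proof of Remark 1

Raising the total to $1$ yields $m(1-S_0)>0$, which beats a zero bid. If $S_0<S<1$ and $S-S_0\le qS$, Lemma 1 shows that stopping at $S$ yields less than

$$m(S-S_0)+qS\cdot2^{-j}\frac{1-S}{S}=m(1-S_0).$$

When $S_0\ge1-q$, this covers every $S<1$. For $S>1$, the payoff $(S-S_0)(1/S-1+m)$ has derivative $S_0/S^2-(1-m)$, which is negative when $S_0\le1-m$. ∎

### C. Proof of Lemma 2

Each $G_t$ is nondecreasing with values in $[0,1]$, and $G_{T+1}(y)\le y$. If $Y\ge1$, all of them vanish. We may therefore assume $Y<1$ and $t\le T$. The main step is the inequality

$$\frac1y\int_0^yG_t(z)\,dz\le|\mathcal K_t|\,G_{t+1}(y).\tag{8}$$

**Step 1: one subordinate.** Fix $i\in\mathcal K_t$, and set $\tau=w_i-1\ge0$ and $I=[0,1-Y]$. Suppose the opponents, the earlier stages and the other members of $\mathcal K_t$ together bid $1-g$, with $g\in I$. The supremum of the payoffs available to $i$ is then

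$$\Pi(g)=\sup_{S'>Y}\ [S'-1+g]^+\,\Big[\frac1{A_{t+1}(S')}-w_i\Big]^+.$$

This function is convex. Since $A_{t+1}(S')\ge S'$, it takes values in $[0,1]$, and $\Pi(0)=0$. Its conjugate $\Pi^*(\sigma)=\sup_{g\in I}\{\sigma g-\Pi(g)\}$ is convex, nondecreasing and Lipschitz, with $\Pi^*(0)=0$. Let $H_i(y)$ be the right derivative of $\Pi^*$ at $y-\tau$ when $y\ge\tau$, and let $H_i(y)=G_{t+1}(y)$ when $y<\tau$.

Any positive bid that leaves a shortfall larger than $G_{t+1}(y)$ results in $1/\alpha>1+y$. Letting that shortfall decrease to $G_{t+1}(y)$ gives, for $y\ge\tau$,

$$\Pi(g)\ge\big(g-G_{t+1}(y)\big)(y-\tau).$$

For $g\le G_{t+1}(y)$ this inequality is trivial, so it holds on all of $I$. Thus $\int_\tau^yH_i=\Pi^*(y-\tau)\le(y-\tau)G_{t+1}(y)$. Since $G_{t+1}$ is nondecreasing,

$$\int_0^yH_i(z)\,dz\le y\,G_{t+1}(y)\qquad\text{for all }y>0.\tag{9}$$

**Step 2: one stage.** We show that $G_t(y)\le\sum_{i\in\mathcal K_t}H_i(y)$. If $\Pi$ has a subgradient $\sigma\in[0,y-\tau]$ at $g\in I$, then $g$ is a subgradient of $\Pi^*$ at $\sigma$, and so $g\le H_i(y)$.

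Take an admissible $S<1$ with $1/A_t(S)\le1+y$. Let $x_i$ denote the bids of stage $t$ at $S$, and let $S'$ be the resulting standing total, which is again admissible.

Suppose first that nobody in the stage bids, and pick any $i\in\mathcal K_t$. If $y<\tau$, then $1-S\le G_{t+1}(y)=H_i(y)$. If $y\ge\tau$, optimality gives $\Pi(1-S)=0$. Then $0$ is a subgradient at $1-S$, and again $1-S\le H_i(y)$.

Otherwise, consider any $i$ with $x_i>0$. Its payoff is nonnegative, so $\sigma=1/A_t(S)-w_i$ lies in $[0,y-\tau]$, and $S'\le A_t(S)\le1$. Put $g_i=1-S'+x_i\in I$. Optimality gives $\Pi(g_i)=\sigma x_i$, while $\Pi(g)\ge\sigma(S'-1+g)$ for all $g\in I$. Thus $\sigma$ is a subgradient at $g_i$, and $g_i\le H_i(y)$. Summing,

$$1-S=1-S'+\sum_{i\in\mathcal K_t}x_i\le\sum_{i:\,x_i>0}g_i\le\sum_{i\in\mathcal K_t}H_i(y).$$

Together with (9), this proves (8). The same argument applies to every later stage.

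**Step 3: iteration.** Let $\ell=T+1-t\le j$. The left side of (8) equals $\int_0^\infty G_t(ye^{-s})e^{-s}\,ds$. Since $a\le2^{a-1}$ for positive integers $a$, the product of the $\ell$ stage sizes is at most $2^{j-\ell}$. Applying (8) $\ell$ times gives, for every $b>0$,

$$\int_0^\infty G_t(be^{-s})\,\frac{s^{\ell-1}e^{-s}}{(\ell-1)!}\,ds\le2^{j-\ell}\,b.\tag{10}$$

For (a), take $R=\ell/2$ and $b=ye^R$. Restricting (10) to $s\le R$ gives $G_t(y)e^{-R}R^\ell/\ell!\le2^{j-\ell}ye^R$. Therefore

$$G_t(y)\le2^jy\,\frac{\ell!\,e^\ell}{\ell^\ell}\le e\sqrt\ell\,2^jy.$$

For (b), suppose $G_t(y)\ge\kappa2^jy$ throughout $[be^{-R},b]$. Then (10) implies

$$\kappa\int_0^R\frac{2^\ell s^{\ell-1}e^{-2s}}{(\ell-1)!}\,ds\le1.$$

The integral tends to $1$ as $R\to\infty$. Choose $R$ so that this inequality fails for every $\ell\le j$, and set $\rho=e^{-R}$. ∎

### D. Proof of Lemma 3

Take $\mu\in(M_{t+1},M_t)$. On the path of play, the standing total after stage $t$ is at most $1$. Let $i$ raise its bid until that total equals $1/(1-\mu)$, which is an increase of at least $\mu$. Every later subordinate $l$ has $w_l>1-\mu$ and so bids zero. This deviation is not profitable, hence

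$$(x_i+\mu)(m_i-\mu)\le x_im_i.$$

It follows that $x_i\ge m_i-\mu$. Now let $\mu$ decrease to $M_{t+1}$. ∎

### E. Proof of Theorem 1

Consider an equilibrium in which $L$ precedes $F$, in units with $\alpha=1$. Put $S=1-x_F$, so that $x_L=S-u$. We have $S>0$, since otherwise $F$ has no best response. From a standing total $S'>0$, the follower brings the total to $\max\{S',\sqrt{S'/w_F}\}$. The leader therefore maximizes

$$(S'-u)\Big(\min\big\{1/S',\sqrt{w_F/S'}\big\}-w_L\Big).\tag{11}$$

If $x_F>0$, then $w_F=S$. If also $x_L>0$, the first-order condition gives $w_L=1-x_L/(2S)=(S+u)/(2S)$. If $x_F=0$, then $S=1$ and $w_F\ge1$. The left derivative of (11) at $1$ must be nonnegative and is at most $1-w_L-x_L/2$, so $w_L\le(S+u)/(2S)$. In every case, $\sum_ic_ix_i/w_i$ is at least the expression in braces in (5).

Conversely, choose units with $\alpha(p)=1$. Set $w_F=S$ and $w_L=(S+u)/(2S)$, and let each opponent $j$ bid $[1-w_j]^+$. Then (11) is bounded above by the concave function $(S'-u)(\sqrt{S/S'}-w_L)$. The two agree at $S'=S$, where the derivative of the latter vanishes. So this is an equilibrium, and by (4), (5) is the optimum over two-stage designs.

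For $p=1$, the expression in braces is $2c_LS+c_F(1/S-1)$. With $L=1$, it is minimized at $S=\min\{1,\sqrt{c_2/(2c_1)}\}$, which gives the right side of (6). With $L=2$, the minimum is $2\sqrt{2c_1c_2}-c_1$, which is no smaller.

It remains to compare with the best simultaneous design. For $p=1$, the right side of (6) is strictly less than the simultaneous value $2\sqrt{c_1c_2}$. For $p<1$, keep the optimal simultaneous bids and let the smaller bidder follow. Then $x_L>0$ and $S>1/2$. The follower's term is unchanged, while the leader's term falls strictly, from $c_Lx_L/(1-x_L)$ to $c_Lx_L/(1-x_L/(2S))$. ∎

### F. Proof of Theorem 2

**The design.** Choose units with $\alpha(p)=1$; we use only that $Q(1)=1-p$. Then $w_1=1-m$ with $m=2^{1-k}p$, and $w_i=1$ for $2\le i\le k$. If $Y=1-p$, Remark 1 with $q=p$ shows that subordinate 1 bids $p$, and the others then bid zero. The opponents' bids $[1-w_j]^+$ are best responses, so this is an equilibrium. By (4), its overhead is $m/(1-m)=p/(2^{k-1}-p)$.

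Every equilibrium with $\alpha=1$ has this outcome. If $\alpha<1$, then $Y=\alpha Q(\alpha)\ge(1-p)\alpha$. Subordinate 1 stops at some $S\le\alpha$, so $(1-p)S\le Y$, which contradicts Remark 1. If $\alpha>1$, then (2) shows that the subordinates bid at least $p\alpha$ in total. But subordinates $2,\dots,k$ bid zero, and the first-order condition gives $x_1=\alpha[1-w_1\alpha]^+<m\alpha<p\alpha$. Hence the outcome is unique.

**The converse.** Consider any equilibrium of a valid design, in units with $\alpha=1$. A subordinate who bids has $w_i=1-m_i$, so (4) gives

$$p\,\varepsilon\ \ge\ \sum_{i\in\mathcal K}m_ix_i+d\sum_{i=2}^kx_i.\tag{12}$$

Take a sequence of such equilibria with $d\to\infty$, bounded overheads, and winning probabilities tending to $p>0$. We prove that

$$\liminf\,(1+\varepsilon)\ge\frac1{1-2^{1-k}p}.\tag{13}$$

Applied to nearly optimal designs, this completes the proof.

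By (12), $\delta:=\sum_{i=2}^kx_i\to0$. Hence $x_1\to p$, and eventually $w_1\le1$. In view of (4), it suffices to show that $w\le1-2^{1-k}p$ whenever $w_1\to w$ along a subsequence.

Let subordinate 1 bid in stage $t$. Summing the bounds of Lemma 3 over the later stages gives $M_{t+1}\le\delta$. Now change units so that $\alpha=1-\delta$. All later subordinates then have $w_i\ge1$. We still have $x_1\to p$ and $w_1\to w$, and the equilibrium payoff of subordinate 1 tends to $p(1-w)$.

Fix $\kappa>1$ and $b>0$ with $\kappa2^{k-1}b<p$. Lemma 2(b) provides $y\in[\rho b,b]$ with

$$G_{t+1}(y)<g:=\kappa2^{k-1}y.$$

Let subordinate 1 deviate so that the standing total after stage $t$ is $1-g$. Its new bid is at least $x_1-g$, which is eventually positive. The resulting final total satisfies $1/\alpha>1+y$, and eventually $1+y\ge w_1$. The deviation therefore yields at least $(x_1-g)(1+y-w_1)$.

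Pass to a further subsequence on which $y$ converges, and keep the names $y,g$ for the limits, which are positive. We obtain $p(1-w)\ge(p-g)(1+y-w)$, and so

$$1-w\ge(p-g)\frac yg\ge\frac{p-\kappa2^{k-1}b}{\kappa2^{k-1}}.$$

Letting $b\to0$ and $\kappa\to1$ proves (13). ∎

### G. Proof of Remark 2

With one opponent, $\alpha(p)=p/w_n$. Put $\theta=v_{\mathcal K}w_n/c_1$, so that every valid design has $1+\varepsilon=\theta/p$. The design of Theorem 2 attains

$$p=\min\Big\{1,\frac{\theta}{1+2^{1-k}\theta}\Big\}\ge\frac{\min\{1,\theta\}}{1+2^{1-k}}.$$

When the second term of the first minimum exceeds $1$, we replace $\alpha(1)$ in that design by the larger solution of $Q(\alpha)=0$ for which (3) holds. Conversely, let $\theta=1$ and $d\to\infty$. By (13), every positive limit $p$ of attainable winning probabilities satisfies $p\le1-2^{1-k}p$, so the fraction is sharp.

With one stage, using subordinate 1 alone gives $p=\theta/(1+\theta)\ge\frac12\min\{1,\theta\}$. For $\theta=1$ and $d\to\infty$, consider any positive limit $p$ of attainable winning probabilities. By (12), $x_1\to p$ and $w_1=1-x_1\to1-p$. Then (4) forces $p\le1-p$. ∎

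### H. Proof of Theorem 3

**Upper bound.** The design of Theorem 2 has overhead at most $4p\,2^{-k}$. This suffices when $d\ge p$ or $k\le3$, since then $\Delta\ge p/8$.

Assume $d<p$ and $k\ge4$, and choose units with $\alpha(p)=1$. Let $m=2^{2-k}p\le p/4$ and $0<\eta<m$. Let the subordinates bid one at a time in the order $1,\dots,k$, with

$$w_1=1-\eta,\qquad w_2=1-m,\qquad w_3=\dots=w_k=1.$$

By the continuity in Lemma 1, subordinate 2 has a best response at every standing total $S_0>0$. By Remark 1 with $q=p$, it raises the total to exactly $1$ when $1-p\le S_0\le1-m$. When $S_0>1-m$, it does not stop below $1$, so nobody follows it and the final total is $\max\{S_0,\sqrt{S_0/(1-m)}\}$.

Let $Y=1-p$. The payoff of subordinate 1 from raising the total to $S_0\le1-m$ is $\eta(S_0-Y)$. For $S_0\ge1-m$, its payoff is at most

$$(S_0-Y)\Big(\sqrt{(1-m)/S_0}-1+\eta\Big),$$

with equality at $S_0=1-m$. This function is concave, and its derivative at $1-m$ is $\eta-\frac{p-m}{2(1-m)}<0$. Hence $x_1=p-m$ and $x_2=m$. Together with the opponents' bids $[1-w_j]^+$, this is an equilibrium. By (4), as $\eta\to0$ its overhead tends to

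$$\frac mp\cdot\frac{d+m}{1-m}\le\frac{16}3\,2^{-k}\big(d+4p\,2^{-k}\big)\le\frac{80}3\,\frac{\Delta}{2^k}.$$

A sufficiently small $\eta$ therefore gives the stated bound.

Every equilibrium with $\alpha=1$ has this outcome. If $\alpha<1$, subordinate 2 moves the total from some $S_0\ge Y\ge(1-p)\alpha$ to some $S\le\alpha$, which contradicts Remark 1.

If $\alpha>1$, subordinates $3,\dots,k$ bid zero and $x_2=\alpha[1-w_2\alpha]^+<m\alpha$. By (2), $x_1>(p-m)\alpha\ge3p\alpha/4$. The payoff of subordinate 1 is nonnegative, so $\alpha\le1/w_1<1/w_2$. Thus subordinate 2 bids, and it faces $S_0=w_2\alpha^2\in(w_2,1/w_2)$. On this interval the final total is $\sqrt{S_0/w_2}$, so the first-order condition of subordinate 1 reads $1-w_1\alpha=x_1/(2S_0)$. The left side is below $\eta<p/4$, while the right side exceeds $3p/8$. Hence the outcome is unique.

**Lower bound.** Consider any equilibrium of a valid design, in units with $\alpha=1$, and let $M=M_1<1$. Temporarily change units so that $\alpha=1-M$. Then every subordinate has $w_i\ge1$, and $Y\le1-p$. Consequently $G_1(y)\ge p$ for all $y>M/(1-M)$. Lemma 2(a) gives

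$$\frac M{1-M}\ge\frac p{e\sqrt k\,2^k},\qquad\text{and hence}\qquad M\ge\frac{p}{e\sqrt k\,2^k+1}\ge\frac p{3\sqrt k\,2^k}.\tag{14}$$

Return to units with $\alpha=1$. If costs and valuations are identical, then every subordinate has $w_i=1-M$, and (4) gives $\varepsilon\ge M/(1-M)$. This proves the last assertion of the theorem.

In general, the differences $M_t-M_{t+1}$ sum to $M$. By Lemma 3, each positive difference is at most the bid of a member of $\mathcal K_t$ with margin $M_t$. So (12) gives

$$p\,\varepsilon\ge\sum_tM_t(M_t-M_{t+1})\ge\frac12\sum_t\big(M_t^2-M_{t+1}^2\big)=\frac{M^2}2.$$

With (14), this yields

$$\varepsilon\ge\frac{p}{18k\,4^k}.\tag{15}$$

Subordinate 1 accounts for at most one of these differences, and that difference is at most $m_1$. Hence $\sum_{i=2}^kx_i\ge M-m_1$. If $m_1\le M/2$, then (12) gives $\varepsilon\ge dM/(2p)$. If $m_1>M/2$, it gives

$$p\,\varepsilon\ge m_1x_1+d(p-x_1)\ge p\min\{M/2,d\}.$$

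In both cases, (14) implies

$$\varepsilon\ge\frac{\min\{d,p\}}{6\sqrt k\,2^k}.\tag{16}$$

Together, (15) and (16) give $\varepsilon\ge\Delta/(18k\,2^k)$. ∎
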